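# WHY DOES SUPPORT OUTWEIGH LEAKAGE ON A FINITE SAMPLE? A SHORT PROOF OF TEST-TIME LEARNABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time adaptation (TTA) can provably label the components of an unlabeled target domain when within-class support exceeds cross-class leakage. The known proof calibrates a population objective, bounds the fluctuations of its empirical version, and then transfers the assumptions to estimated components. *How much of this does the guarantee need?* We show that one comparison is enough: a wrong labeling can win only if its sampled leakage reaches its sampled support. Two uses of the arithmetic–geometric mean inequality bound the probability of this event, and the same bound handles the final projection. The proof is self-contained and needs no variance estimate, Bernstein inequality, or transfer theorem. It gives the finite-sample theorem of Anonymous (2026) in full, with explicit constants, and reduces the number-of-components factor in the exact-identification threshold from linear to logarithmic. We also shorten the proof of the companion theorem on entropy minimization.

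## 1 INTRODUCTION

A model adapted at test time sees target inputs but no target labels, so any guarantee must rest on structure in the target distribution. Anonymous (2026), henceforth *the source paper*, proposes such a structure. The inputs form nearly pure components. Affinities between components, together with confident source predictions, give more evidence for the correct labels (*support*) than against them (*leakage*). Its main result, Theorem 3.2, bounds the risk of a learner that estimates the components, labels them by minimizing a graph objective, and projects onto the reachable predictors.

The original proof runs through eleven intermediate statements. It first subtracts leakage from support, which leaves a signed quantity with positive mean. That quantity then needs a variance bound, a uniform deviation bound, and the solution of an implicit inequality. A final stage re-establishes the assumptions for the estimated components.

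We keep support and leakage apart. Each is an average of a bounded nonnegative function, so their means alone control the chance that the sample puts them in the wrong order. Estimating the components only shifts these two means.

Our contributions are: (1) **Comparison:** a proof of the finite-sample theorem from one elementary lemma and one proposition. (2) **Sharpening:** explicit constants, a weaker accuracy requirement on the partition, and a smaller exact-identification threshold that also holds for imperfect partitions. (3) **Dynamics:** a short proof of Theorem 4.1 of the source paper, which it calls the main theorem of its entropy analysis.

## 2 Related Work

**Theory of TTA.** The model, the learner, and both theorems are due to Anonymous (2026), and we know of no other proofs. We reuse, and prove again, its elementary counting of edges and classification errors. Zhou et al. (2026) study recovery time on non-stationary streams, and Jhawar & Wang (2026) study when unlabeled evidence determines the best adaptation method. These works address different questions.

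**Exponential moments.** Our lemma applies the method of Chernoff (1952) with the permutation averaging of Hoeffding (1963). The source paper also uses this averaging, to obtain a Bernstein inequality. Clémençon et al. (2008) give variance-based fast rates for minimizers of U-statistics. Deriving fast rates from a one-sided exponential moment instead is an established idea; see van Erven et al. (2015). Comparing the edges a labeling loses with those it gains, and then summing over labelings, is standard for stochastic block models (Zhang & Zhou, 2016, Proposition 5.1 in the arXiv version). Our contribution is to show that one such comparison covers identification, partition error, and projection in the TTA problem.

**Finite-width networks.** Isolating the ReLU units that start near their threshold is a device of Du et al. (2019), among others, and the source paper uses it too. We combine it with the secant-slope representation of ReLU increments from Allen-Zhu et al. (2019, Proposition 11.3 in the arXiv version).

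## 3 PAC Learnability from a Single Comparison

We recall the setting, state an explicit bound, and record the original theorem as a consequence. The proofs are in Appendix A.

### 3.1 Problem Setup and Assumptions

**Target and source model.** Let $Q$ be a distribution on $\mathcal X\times[K]$, $K\ge2$, with input marginal $\mu$, and let $L_Q(h)=Q(h(X)\ne Y)$. The source model supplies a symmetric affinity $W:\mathcal X^2\to[0,1]$ and disjoint anchor regions $A_1,\dots,A_K$, where $A_j$ is the set on which it confidently predicts $j$. Fix an anchor weight $\lambda\ge0$.

**Components.** The space $\mathcal X$ is partitioned into a background $C_0$ of mass $\zeta$ and components $C_u$, $u\in\mathcal V$, with masses $m_u>0$ and majority labels $c_u$. Write $V=|\mathcal V|$, $m_{\min}=\min_u m_u$, $\mathcal V_k=\{u:c_u=k\}$, and

$$w_{uv}=\int_{C_u}\int_{C_v}W\,d\mu\,d\mu,\qquad a_u^j=\mu(C_u\cap A_j),\qquad M(y)=\sum_{u:\,y_u\ne c_u}m_u\quad(y\in[K]^{\mathcal V}).$$

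**Assumption 3.1 (Recoverable semantic structure; Anonymous, 2026).**

**(A1)** $Q(Y\ne c_u,\ X\in C_u)\le\alpha_um_u$ for each $u$. Put $\alpha_{\rm tot}=\sum_u\alpha_um_u$.

**(A2)** A first sample $D_1$ yields disjoint cells $\widehat C_u$, indexed by $\mathcal V$ after matching, whose error $\delta_C=\max_u\mu(C_u\triangle\widehat C_u)$ tends to zero in probability as $|D_1|\to\infty$.

**(A3)** For each $k$ and each $S\subseteq\mathcal V_k$ that is connected by edges of positive weight,

$$\sum_{u\in S}\Big(\sum_{v\in\mathcal V_k\setminus S}w_{uv}+\lambda a_u^k\Big)\ge\kappa\sum_{u\in S}m_u .$$

**(A4)** The margin $\Delta=\kappa-\rho$ is positive, where

$$\rho=\max_u\frac1{m_u}\Big(\sum_{v:\,c_v\ne c_u}w_{uv}+\lambda\max_{j\ne c_u}a_u^j\Big).$$

The source paper writes $\kappa_{\rm sup},\rho_{\rm leak},\Delta_{\rm id}$ for $\kappa,\rho,\Delta$.

**Protocol stability.** Let $\mathcal Y(C)\neq\emptyset$ be the set of labelings $y$ for which the adaptation protocol can reach a predictor $h_y$ equal to $y_u$ on each $C_u$. Put $L^\star=\min_{y\in\mathcal Y(C)}L_Q(h_y)$, and define $\mathcal Y(\widehat C)$ in the same way for the estimated cells. Stability means $\mathcal Y(C)\subseteq\mathcal Y(\widehat C)$. This is the form in which the source paper uses the condition (its Lemma A.11).

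**The learner.** Draw $D_2=(X_1,\dots,X_m)\sim\mu^m$, $m\ge2$, independently of $D_1$. Let $\widehat m_u$ and $\widehat a_u^j$ be the fractions of $D_2$ in $\widehat C_u$ and in $\widehat C_u\cap A_j$. Set

$$\widehat w_{uv}=\frac1{m(m-1)}\sum_{i\ne l}W(X_i,X_l)\,\mathbf 1\{X_i\in\widehat C_u,\ X_l\in\widehat C_v\},$$

$$\widehat{\mathcal J}(y)=\sum_{u<v}\widehat w_{uv}\mathbf 1\{y_u\ne y_v\}+\lambda\sum_u\sum_{j\ne y_u}\widehat a_u^j .$$

With ties broken arbitrarily, the learner computes

$$\widehat c\in\arg\min_{y\in[K]^{\mathcal V}}\widehat{\mathcal J}(y),\qquad \widehat y\in\arg\min_{y\in\mathcal Y(\widehat C)}\sum_u\widehat m_u\mathbf 1\{y_u\ne\widehat c_u\}.$$

It returns a reachable predictor $\widehat h$ equal to $\widehat y_u$ on each $\widehat C_u$. As in the original theorem, the cells are held fixed and probabilities refer to $D_2$.

### 3.2 Theoretical Guarantees

Define

$$\theta=\frac{\Delta}{8(1+\lambda)},\qquad \gamma=\frac{\Delta^2}{48\,\kappa(1+\lambda)}.$$

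**Theorem 3.2 (Explicit finite-sample bound).** *Let Assumption 3.1 and protocol stability hold, and suppose $\mu(C_u\triangle\widehat C_u)\le\theta m_u$ for every $u$. Let $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$,*

$$L_Q(\widehat h)\le L^\star+\zeta+2\alpha_{\rm tot}+\sqrt{\frac{6\,(V\log3+\log(2/\delta))}{m}}+\frac{2\,(V\log K+\log(2/\delta))}{\gamma m}+2V\delta_C. \tag{1}$$

*(b) If $m\ge\log(2VK/\delta)/(\gamma m_{\min})$, then $\widehat c=c$ with probability at least $1-\delta$.*

**Corollary 3.3 (Theorem 3.2 of Anonymous, 2026).** *Let Assumption 3.1 and protocol stability hold. Put $C_{\rm str}=4(2V+\lambda+\kappa)/m_{\min}$ and suppose $\delta_C\le\min\{m_{\min}/2,\ \Delta/(2C_{\rm str})\}$. With probability at least $1-\delta$,*

$$L_Q(\widehat h)\le L^\star+\zeta+2\alpha_{\rm tot}+O\!\left(V\sqrt{\frac{\log(V/\delta)}m}+\frac{(1+\lambda)^2(V\log K+\log(1/\delta))}{(\Delta-C_{\rm str}\delta_C)^2\,m}+V\delta_C\right). \tag{2}$$

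*When $\delta_C=0$, a sample of size $m\gtrsim(1+\lambda)^2(V\log K+\log(1/\delta))/(\Delta^2m_{\min})$ gives $M(\widehat c)=0$ with probability at least $1-\delta$. The implied constants are universal.*

Theorem 3.2(b) replaces the factor $V\log K$ of the original threshold by $\log(2VK)$, and it does not require $\delta_C=0$.

### 3.3 Comparison with the Original Proof

The table shows which steps are removed. Its statement numbers refer to the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Rule out a wrong labeling | Population calibration, variance bound, Bernstein inequality (A.2–A.5) | Compare two nonnegative averages using their means |
| Obtain the $1/m$ rate | Uniform localized deviations, then an implicit inequality solved by Young's inequality (A.6–A.7) | One union bound |
| Control the projection | A separate concentration inequality for masses (A.8) | The same comparison |
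| Allow estimated cells | Fixed-partition theorem, transfer of all structural parameters, second application (A.9, A.11–A.12) | Two means move by at most $\Delta M(y)/4$ |

## 4 Why Does Entropy Descent Need No Switching Remainder?

The second theorem of the source paper is deterministic and independent of Section 3. Its original proof linearizes every gradient step, then bounds the drift of the kernel and a gate-switching remainder separately. Using one secant slope for the whole trajectory removes the remainder.

**Network and dynamics.** Let $\mu$ now be uniform on a finite subset of the unit ball. This set is partitioned into components $C_u$ with masses $m_u>0$ and true signs $\epsilon_u\in\{\pm1\}$. The score is

$$s_t(x)=\sum_ja_j[v_{j,t}(x)]_+,\qquad v_{j,t}(x)=w_{j,t}^\top x+b_{j,t},$$

with fixed $a_j$ and gates $g_{j,t}(x)=\mathbf 1\{v_{j,t}(x)>0\}$. The margin is $z_t=\epsilon_us_t$ on $C_u$, and the risk is $\mathcal R_t=\mu(z_t\le0)$. The negative derivative of binary entropy in the score is $\psi(s)=s/(4\cosh^2(s/2))$. Full-batch entropy descent on $(w_j,b_j)$ with step $\eta$ therefore gives

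$$v_{j,t+1}(x')-v_{j,t}(x')=\eta a_j\int(1+x^\top x')\,g_{j,t}(x)\,\psi(s_t(x))\,d\mu(x). \tag{3}$$

**Support and leakage.** The initial kernel and field are

$$K_0(x,x')=(1+x^\top x')\sum_ja_j^2g_{j,0}(x)g_{j,0}(x'),\qquad F_0(x')=\int K_0(x,x')\psi(s_0(x))\,d\mu(x).$$

Each $C_u$ has a core on which $\epsilon_us_0>0$. Let $G_\epsilon$ be the union of the cores of sign $\epsilon$. Define

$$S_u=\frac1{m_u}\int_{C_u}\int_{G_{\epsilon_u}}K_0(x,x')\,|\psi(s_0(x))|\,d\mu(x)\,d\mu(x'),$$

and define $L_u$ by the same formula with $G_{\epsilon_u}$ replaced by its complement. Let $\bar F_u$ be the mean of $\epsilon_uF_0$ on $C_u$. Put $\Delta_J=\min_u(S_u-L_u)$ and $\omega_J=\max_u\max_{x'\in C_u}|\epsilon_uF_0(x')-\bar F_u|$.

**Movement budget.** Write $A_2=\sum_ja_j^2$ and $\bar\psi=\sup|\psi|$. For $\Lambda>0$, let $I(x)=\{j:|v_{j,0}(x)|\le2\Lambda|a_j|\bar\psi\}$ and

$$\Gamma_0=\max_x\sum_{j\in I(x)}a_j^2,\qquad \Delta_{\rm corr}=\Delta_J-\omega_J-6\bar\psi\Gamma_0-\Lambda A_2^2\bar\psi .$$

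This is the corrective margin of the source paper, with its drift term written out.

**Theorem 4.1 (Early risk descent).** *If $\eta T\le\Lambda$, then every point $x'$ of the pool satisfies*

$$z_T(x')\ge z_0(x')+\eta T\,(\Delta_{\rm corr}+2\bar\psi\Gamma_0).$$

*In particular, if $\Delta_{\rm corr}>0$, correct points stay correct and all points with $-\eta T\Delta_{\rm corr}<z_0\le0$ become correct. If the latter points have positive mass, then $\mathcal R_T<\mathcal R_0$.*

Dropping the nonnegative term $2\bar\psi\Gamma_0$ gives Theorem 4.1 of the source paper. The proof is in Appendix B.

## 5 Conclusion

Keeping support and leakage as separate nonnegative averages reduced the finite-sample TTA theorem to one comparison inequality. The same inequality handled the projection and gave a smaller threshold for exact identification. For entropy descent, a secant slope replaced the analysis of the switching remainder.

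## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendices A and B contain complete proofs and invoke no result from the cited works.

## A Proofs for PAC Learnability

### A.1 Preliminaries and proof structure

For a bounded measurable function $f$ on $\mathcal X^2$, not necessarily symmetric, write

$$\mathbb Ef=\iint f\,d\mu\,d\mu,\qquad \overline f=\frac1{m(m-1)}\sum_{i\ne l}f(X_i,X_l).$$

For $S\subseteq\mathcal V$, let $C(S)=\bigcup_{u\in S}C_u$, and define $\widehat C(S)$ likewise. Both sides of (A3) add over the connected pieces of a set, so (A3) holds for every $S\subseteq\mathcal V_k$.

Section A.2 proves the comparison lemma. Section A.3 applies it to one labeling, and Section A.4 completes the proof.

### A.2 Comparing two averages

**Lemma A.1 (Comparison).** *Let $P,N\ge0$ be functions on $\mathcal X^2$ with $P+N\le b$ and $\mathbb EP\ge p>q\ge\mathbb EN$. Then*

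$$\Pr\big[\,\overline P\le\overline N\,\big]\le\exp\left(-\frac{m\,(p-q)^2}{6b\,(p+q)}\right).$$

*Proof.* By scaling, take $b=1$. Put $r=(p+q)/(2p)\in[\frac12,1)$. The arithmetic–geometric mean inequality for $r,\ 1/r,\ 1$ with weights $P,\ N,\ 1-P-N$ gives $r^{P-N}\le1-(1-r)P+(1/r-1)N$. Hence

$$\mathbb E\,r^{P-N}\le1-(1-r)p+(1/r-1)q=1-\frac{(p-q)^2}{2(p+q)}.$$

Let $n=\lfloor m/2\rfloor\ge m/3$. For each permutation $\sigma$ of $[m]$, form the product of $n$ independent factors

$$Z_\sigma=\prod_{i=1}^n r^{(P-N)(X_{\sigma(2i-1)},\,X_{\sigma(2i)})}.$$

All ordered pairs occur equally often as $\sigma$ varies, so the geometric mean of the $Z_\sigma$ is $r^{n(\overline P-\overline N)}$. If $\overline P\le\overline N$, this is at least $1$, and so is their arithmetic mean. By Markov's inequality,

$$\Pr\big[\,\overline P\le\overline N\,\big]\le\frac1{m!}\sum_\sigma\mathbb EZ_\sigma=\big(\mathbb E\,r^{P-N}\big)^n\le\exp\left(-\frac{m\,(p-q)^2}{6\,(p+q)}\right).\qquad\square$$

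### A.3 A wrong labeling rarely wins

**Proposition A.2.** *Under the hypotheses of Theorem 3.2, every labeling $y\ne c$ satisfies*

$$\Pr\big[\widehat{\mathcal J}(y)\le\widehat{\mathcal J}(c)\big]\le e^{-\gamma mM(y)}.$$

*Proof.* Let $S=\{u:y_u\ne c_u\}$, $M=M(y)$, and $b=1+\lambda$. For $x\in\widehat C_u$ with $u\in S$, define support and leakage by

$$\begin{aligned}
P(x,x')&=W(x,x')\,\mathbf 1\{x'\in\widehat C(\mathcal V_{c_u}\setminus S)\}+\lambda\mathbf 1\{x\in A_{c_u}\},\\
N(x,x')&=W(x,x')\,\mathbf 1\{x'\in\widehat C(\mathcal V\setminus\mathcal V_{c_u})\}+\lambda\mathbf 1\{x\in A_{y_u}\}.
\end{aligned}$$

Set both to zero for all other $x$. The two conditions on $x'$ are mutually exclusive, as are the two anchor conditions, so $P+N\le b$.

*The sample.* We claim that

$$\widehat{\mathcal J}(y)-\widehat{\mathcal J}(c)\ \ge\ \sum_{u\in S}\Big(\sum_{v\in\mathcal V_{c_u}\setminus S}\widehat w_{uv}-\sum_{v\in\mathcal V\setminus\mathcal V_{c_u}}\widehat w_{uv}+\lambda\widehat a_u^{c_u}-\lambda\widehat a_u^{y_u}\Big)=\overline P-\overline N. \tag{4}$$

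An edge within a class costs nothing under $c$, and is cut by $y$ if exactly one endpoint lies in $S$. An edge between classes can save at most its weight, and only if an endpoint lies in $S$. The anchor cost at $u$ changes by exactly $\lambda(\widehat a_u^{c_u}-\widehat a_u^{y_u})$. This proves (4).

*The means.* Define $P^\circ,N^\circ$ in the same way using the true components. Applying (A3) to each $S\cap\mathcal V_k$ gives $\mathbb EP^\circ\ge\kappa M$. Applying the definition of $\rho$ to each $u\in S$ gives $\mathbb EN^\circ\le\rho M$.

The pairs $(P,N)$ and $(P^\circ,N^\circ)$ agree at $(x,x')$ unless

$$x\in\bigcup_{u\in S}(C_u\triangle\widehat C_u)\qquad\text{or}\qquad(x,x')\in C(S)\times\bigcup_{v\in\mathcal V}(C_v\triangle\widehat C_v).$$

Each of these events has probability at most $\theta M$, and all four functions take values in $[0,b]$. So each mean moves by at most $2b\theta M=\Delta M/4$, and

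$$\mathbb EP\ge p:=(\kappa-\Delta/4)M,\qquad \mathbb EN\le q:=(\rho+\Delta/4)M .$$

Here $p-q=\Delta M/2$ and $p+q\le2\kappa M$. Lemma A.1 and (4) give the result. $\square$

### A.4 The complete PAC bound

**Proof of Theorem 3.2(a).** Put

$$t=\frac{V\log K+\log(2/\delta)}{\gamma m},\qquad \varepsilon=\sqrt{\frac{6\,(V\log3+\log(2/\delta))}m}.$$

Since $\widehat{\mathcal J}(\widehat c)\le\widehat{\mathcal J}(c)$, Proposition A.2 gives $\Pr[M(\widehat c)>t]\le K^Ve^{-\gamma mt}=\delta/2$.

Next take any $\xi\in\{-1,0,1\}^{\mathcal V}$ with $\sum_u\xi_u\mu(\widehat C_u)>\varepsilon$. Let $P$ and $N$ indicate that $x$ lies in an estimated cell with $\xi_u=1$ and $\xi_u=-1$, respectively. Lemma A.1, with $b=1$ and $p,q$ the two means, gives $\Pr[\sum_u\xi_u\widehat m_u\le0]\le e^{-m\varepsilon^2/6}=3^{-V}\delta/2$. Thus, with probability at least $1-\delta$, we have $M(\widehat c)\le t$ and

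$$\sum_u\xi_u\widehat m_u\le0\ \Longrightarrow\ \sum_u\xi_u\mu(\widehat C_u)\le\varepsilon\qquad\text{for all }\xi\in\{-1,0,1\}^{\mathcal V}. \tag{5}$$

Work on this event. Let $y^\star\in\mathcal Y(C)\subseteq\mathcal Y(\widehat C)$ attain $L^\star$, and take

$$\xi_u=\mathbf 1\{\widehat y_u\ne\widehat c_u\}-\mathbf 1\{y^\star_u\ne\widehat c_u\}.$$

The optimality of $\widehat y$ gives the premise of (5), so $\sum_u\xi_um_u\le\varepsilon+V\delta_C$. Replacing $\widehat c$ by $c$ changes $\xi_u$ only where $\widehat c_u\ne c_u$, and by at most $2$. Hence

$$M(\widehat y)-M(y^\star)\le\varepsilon+V\delta_C+2t. \tag{6}$$

If $\widehat h(X)\ne Y$, then either $X\in C_0$, or $X$ lies in some $C_u$ and one of $Y\ne c_u$, $X\notin\widehat C_u$, $\widehat y_u\ne c_u$ holds. Also, $h_{y^\star}$ errs whenever $X\in C_u$ and $Y=c_u\ne y_u^\star$. Therefore

$$L_Q(\widehat h)\le\zeta+\alpha_{\rm tot}+V\delta_C+M(\widehat y),\qquad M(y^\star)\le L^\star+\alpha_{\rm tot}.$$

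Combining these with (6) proves (1). $\square$

**Proof of Theorem 3.2(b).** The sum of the bounds in Proposition A.2 factors over components:

$$\Pr[\widehat c\ne c]\le\sum_{y\ne c}e^{-\gamma mM(y)}=\prod_u\big(1+(K-1)e^{-\gamma m\,m_u}\big)-1\le\Big(1+\frac{\delta}{2V}\Big)^V-1\le e^{\delta/2}-1\le\delta.\qquad\square$$

**Proof of Corollary 3.3.** Its hypothesis gives $\delta_C\le\Delta m_{\min}/(8(2V+\lambda+\kappa))\le\theta m_{\min}$, so Theorem 3.2 applies. It remains to compare the expressions.

Taking $S$ to be a whole nonempty class in (A3) shows that $\Delta\le\kappa\le\lambda$. Hence

$$\frac1\gamma\le\frac{48(1+\lambda)^2}{\Delta^2}\le\frac{48(1+\lambda)^2}{(\Delta-C_{\rm str}\delta_C)^2}.$$

Since $\log 2\le\log(2VK)\le2V\log K$, this gives the second remainder term of (2) and the exact-identification threshold.

For $V\ge2$, we have $V\log3+\log(2/\delta)\le2V^2\log(V/\delta)$, so the first remainder term covers $\varepsilon$. For $V=1$, only $\xi=1$ can violate (5), and there Lemma A.1 applies with $q=0$. We may then use $\varepsilon=6\log(2/\delta)/m$, which the second term covers because $\Delta\le\lambda$. $\square$

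## B Proof for Finite-Width Entropy Dynamics

**Proof of Theorem 4.1.** Fix $x'\in C_u$. The first two steps follow the source paper, and the third replaces its remainder analysis.

*The initial field.* On the unit ball $0\le1+x^\top x'\le2$, so $0\le K_0\le2A_2$. The function $\epsilon_u\psi(s_0)$ equals $|\psi(s_0)|$ on $G_{\epsilon_u}$ and is at least $-|\psi(s_0)|$ elsewhere. Thus $\bar F_u\ge S_u-L_u$, and

$$\epsilon_uF_0(x')\ge\Delta_J-\omega_J. \tag{7}$$

*Movement.* By (3), $|v_{j,t}(x)-v_{j,0}(x)|\le2\Lambda|a_j|\bar\psi$ for all $x$ and $t\le T$. So $v_{j,t}(x)$ keeps its sign when $j\notin I(x)$, and $|s_t-s_0|\le2\Lambda A_2\bar\psi$. Moreover,

$$|\psi'(s)|=\frac{|1-s\tanh(s/2)|}{4\cosh^2(s/2)}\le\frac14,$$

because both $1$ and $s\tanh(s/2)$ lie between $0$ and $1+s^2/4\le\cosh^2(s/2)$. Hence $|\psi(s_t)-\psi(s_0)|\le\Lambda A_2\bar\psi/2$.

*One secant.* ReLU is nondecreasing and $1$-Lipschitz, so there are $\beta_j\in[0,1]$ with

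$$[v_{j,T}(x')]_+-[v_{j,0}(x')]_+=\beta_j\big(v_{j,T}(x')-v_{j,0}(x')\big).$$

For $j\notin I(x')$ the sign is unchanged, and we take $\beta_j=g_{j,0}(x')$. Summing (3) over $t$ gives the exact identity

$$s_T(x')-s_0(x')=\eta\sum_{t<T}\int k_t(x)\,\psi(s_t(x))\,d\mu(x),\qquad k_t(x)=(1+x^\top x')\sum_ja_j^2\beta_jg_{j,t}(x).$$

The sums defining $k_t(x)$ and $K_0(x,x')$ agree outside $I(x)\cup I(x')$, so $|k_t(x)-K_0(x,x')|\le4\Gamma_0$. Therefore

$$|k_t\psi(s_t)-K_0\psi(s_0)|\le|k_t-K_0|\,\bar\psi+K_0\,|\psi(s_t)-\psi(s_0)|\le4\bar\psi\Gamma_0+\Lambda A_2^2\bar\psi .$$

Each of the $T$ integrals is thus within this distance of $F_0(x')$. Multiplying by $\epsilon_u$ and using (7) gives

$$z_T(x')-z_0(x')\ge\eta T\big(\Delta_J-\omega_J-4\bar\psi\Gamma_0-\Lambda A_2^2\bar\psi\big)=\eta T\,(\Delta_{\rm corr}+2\bar\psi\Gamma_0).$$

The remaining claims follow because a point is correct exactly when its margin is positive. $\square$
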